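# Sharp Worst-Case Rates of the Incremental Delayed Subgradient Method for Convex–Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the incremental delayed subgradient method of Feesantia, Arunrat and Nimana, each player evaluates a subgradient at a stale value of its own variable and the current value of its opponent's. We determine, up to constant factors, the dimension-free worst-case error of the averaged iterates when the subgradients are bounded and Hölder continuous of order $\nu\in[0,1]$ on a neighborhood of the feasible set. With $N$ cycles, delays at most $\tau\le N$ and the best non-increasing step sizes, the duality gap has order $N^{-1/2}+(\tau/N)^{\theta}$, where $\theta=\min\{\frac{1+\nu}{2},\frac{2+2\nu}{3+2\nu}\}$. At the transition $\nu=1/2$, the second term carries the exact additional factor $(1+\log(N/\tau))^{3/16}$. For Lipschitz gradients the exponent is $4/5$, so the largest harmless delay bound has order $N^{3/8}$. The upper bound holds for all bounded delay sequences. The lower bound already holds for the cyclic delays used in the original experiments.

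**Keywords:** delay; Hölder continuity; incremental method; lower bound; minimax problem

## 1. Introduction

This work concerns the price of delay in the finite-sum problem

$$\min_{u\in\mathcal X}\max_{v\in\mathcal Y}\;F(u,v):=\sum_{i=1}^m F_i(u,v),\tag{1}$$

where each $F_i$ is convex–concave and $\mathcal X,\mathcal Y$ are compact convex sets.

Building on Nedić and Ozdaglar [2] and Arunrat and Nimana [3], Feesantia, Arunrat and Nimana [1] introduced the incremental delayed subgradient method (IDSM) for (1). Its distinctive feature is that only a player's own variable is stale. For a constant step size $\gamma$, delays at most $\tau$ and $a\in(0,1)$, they bound the error after $N$ cycles by a quantity of order $1/(\gamma N)+\gamma^{1-a}$. Their step-size condition implies $\gamma^{-a}>(\tau+1)^2$, so this guarantee is at best of order $(\tau+1)/\sqrt N$. They test the method on smooth problems with the cyclic delays $k\bmod(\tau+1)$, and they leave the choice of the delay bound as a research direction.

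Earlier work suggests several possible answers.

- For nonsmooth problems, the standard perturbation argument [4] gives the delay term $(\tau/N)^{1/2}$. Adibi, Mitra and Hassani [5] obtain this order for smooth convex–concave problems in which both variables are stale.
- For smooth problems, the Bregman-divergence argument of Agarwal and Duchi [6] can be adapted to the IDSM. It gives $(\tau/N)^{2/3}$ (Remark 2).
- For smooth unconstrained minimization, the delay term is $\tau/N$ [7,8].

Recent papers study other methods for delayed games and variational inequalities [9–11]. To our knowledge, none of these works determines the rate of the IDSM.

We show that for smooth problems the exponent is none of $1/2$, $2/3$ and $1$: it is $4/5$. More generally, suppose that the subgradients are bounded and $\nu$-Hölder near the feasible set (Assumption 1), and let $1\le\tau\le N$. With the best non-increasing step sizes, the dimension-free worst-case duality gap of the averaged iterates has the order of $N^{-1/2}$ plus the following term.

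| Regularity | Delay term | Largest $\tau$ that preserves $N^{-1/2}$ |
|---|---|---|
| $0\le\nu<1/2$ | $(\tau/N)^{(1+\nu)/2}$ | $N^{\nu/(1+\nu)}$ |
| $\nu=1/2$ | $(\tau/N)^{3/4}(1+\log(N/\tau))^{3/16}$ | $N^{1/3}(\log N)^{-1/4}$ |
| $1/2<\nu\le1$ | $(\tau/N)^{(2+2\nu)/(3+2\nu)}$ | $N^{(1+2\nu)/(4+4\nu)}$ |

The case $\nu=0$ is the nonsmooth setting of [1], where the upper bound is standard. In fact, we find the worst-case error for every constant step size, in both error measures of [1, Theorems 2 and 3].

The reason for these exponents is geometric. The usual analysis charges for the distance travelled during a delay. We show that only the deviation of the trajectory from a straight chord has to be paid for. Conversely, a bilinear term makes the iterates rotate, and a penalty can be hidden between an arc and its chord, where the stale player never evaluates it.

The upper bound uses two classical ideas. We compare a trajectory with its own time shifts, as in the multiplier method of Zames and Falb [12], and we use dyadic recursions of the type behind Marchaud's inequality [13].

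Section 2 fixes the problem class. Section 3 recalls the method and proves the upper bound. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $F_i:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ is convex in $u$ and concave in $v$. We write $z=(u,v)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and $P_{\mathcal Z}$ denotes the Euclidean projection. Let $\nabla_uF_i$ denote a subgradient in $u$ and $\nabla_vF_i$ a supergradient in $v$, and put $G_i=(\nabla_uF_i,-\nabla_vF_i)$. The closed $D$-neighborhoods of $\mathcal X$ and $\mathcal Y$ are denoted by $\mathcal X_D$ and $\mathcal Y_D$.

**Assumption 1.** *The diameter of $\mathcal Z$ is at most $D$. There are $\nu\in[0,1]$ and $B_i\ge0$ with $\sum_iB_i\le M$ such that, for all $z,z'\in\mathcal X_D\times\mathcal Y_D$ and all choices of subgradients,*

$$\|G_i(z)\|\le B_i,\qquad \|G_i(z)-G_i(z')\|\le 2B_i\big(\|z-z'\|/D\big)^\nu .$$

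Here $0^0=1$. We write $\mathcal P_\nu(M,D)$ for the class of these problems, in all dimensions. For $\nu=0$, the second inequality follows from the first. Finite convex–concave functions are locally Lipschitz [15, Section 35], so every problem considered in [1] lies in some $\mathcal P_0(M,D)$.

Let $(u^*,v^*)$ be a saddle point with value $F^*$. For $\hat z=(\hat u,\hat v)\in\mathcal Z$, the two error measures of [1] are

$$e_1(\hat z)=F(\hat u,v^*)-F(u^*,\hat v),\qquad e_2(\hat z)=|F(\hat u,\hat v)-F^*|.$$

Both are at most the duality gap

$$\operatorname{Gap}(\hat z)=\max_{v\in\mathcal Y}F(\hat u,v)-\min_{u\in\mathcal X}F(u,\hat v).$$

For $0<r\le1$, define

$$\varphi_\nu(r)=\begin{cases}r^{1/(1-\nu)},&\nu<1/2,\\ r^2\sqrt{1+\log(1/r)},&\nu=1/2,\\ r^2,&\nu>1/2,\end{cases}\qquad \Psi_\nu(r)=\varphi_\nu(r)^{1+\nu}.$$

Set $\Psi_\nu(0)=0$ and $\Psi_\nu(r)=1$ for $r>1$. The function $\varphi_\nu(r)/r$ is non-decreasing on $(0,1]$. Moreover, $\Psi_\nu(r)\le r$ and $\Psi_\nu(Kr)\le K^4\Psi_\nu(r)$ for $K\ge1$. Our bounds are expressed through

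$$\mathcal B(\eta)=\min\Big\{1,\ \frac1{\eta(N+1)}+\eta+\Psi_\nu(\eta\tau)\Big\}.\tag{2}$$

Multiplying $\eta$ by an absolute constant changes $\mathcal B(\eta)$ by at most an absolute factor.

## 3. Incremental Delayed Subgradient Method

**Assumption 2.** *The delays $\tau_i^k,\mu_i^k$ are integers in $[0,\tau]$.*

**Algorithm 1** (IDSM [1]).

*Initialization.* Choose step sizes $\gamma_k>0$ and points $z_0,z_{-1},\dots,z_{-\tau}\in\mathcal Z$.

*Cycle $k\ge0$.* Given $z_k=(u_k,v_k)$, set $z_k^1=z_k$. For $i=1,\dots,m$, compute

$$g_k^i=\big(\nabla_uF_i(u_{k-\tau_i^k},v_k),\,-\nabla_vF_i(u_k,v_{k-\mu_i^k})\big),\qquad z_k^{i+1}=P_{\mathcal Z}(z_k^i-\gamma_kg_k^i).$$

Set $z_{k+1}=z_k^{m+1}$.

*Output.* With $T=\sum_{k=0}^N\gamma_k$, return $\hat z=T^{-1}\sum_{k=0}^N\gamma_kz_k$.

We call the delays *cyclic* if $\tau_i^k=\mu_i^k=k\bmod(\tau+1)$.

**Remark 1.** Replacing $F_i(z)$ by $F_i(Dz)/(MD)$ and $\mathcal Z$ by $\mathcal Z/D$ maps $\mathcal P_\nu(M,D)$ onto $\mathcal P_\nu(1,1)$. It replaces the step sizes by $\gamma_kM/D$ and divides all errors by $MD$.

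### 3.1. Technical Lemmata

In this subsection, $M=D=1$ and $\gamma_k=\gamma$, so $T=\gamma(N+1)$. The letter $C$ denotes constants that depend only on $\nu$. For an expression indexed by $k$, the symbol $\operatorname{Av}$ denotes its sum over all $k$ for which every time index involved lies in $[0,N]$, divided by $N+1$. By Jensen's inequality, $\operatorname{Av}(X^b)\le(\operatorname{Av}X)^b$ for $X\ge0$ and $0<b\le1$. We use the differences $\Delta_jz_k=z_{k+j}-z_k$ and their powers.

For $w=(u',v')$ and $z=(u,v)$, put

$$\Phi(w,z)=F(u',v)-F(u,v').$$

This function is convex in $w$, concave in $z$, and antisymmetric. With $\bar u_i=u_{k-\tau_i^k}$ and $\bar v_i=v_{k-\mu_i^k}$, define the error of the stale linearizations by

$$\begin{aligned}H_k(w)={}&\sum_i\big[F_i(u',v_k)-F_i(\bar u_i,v_k)-\langle\nabla_uF_i(\bar u_i,v_k),u'-\bar u_i\rangle\big]\\&+\sum_i\big[F_i(u_k,\bar v_i)+\langle\nabla_vF_i(u_k,\bar v_i),v'-\bar v_i\rangle-F_i(u_k,v')\big].\end{aligned}$$

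Every bracket is convex and nonnegative. On $\mathcal X_1\times\mathcal Y_1$, the two brackets with index $i$ are at most

$$2B_i\|u'-\bar u_i\|^{1+\nu}\quad\text{and}\quad 2B_i\|v'-\bar v_i\|^{1+\nu},\tag{3}$$

respectively. Put $g_k=\sum_ig_k^i$ and $E_k=H_k(z_k)\in[0,4]$. Then

$$H_k(w)=\Phi(w,z_k)-\langle g_k,w-z_k\rangle+E_k.\tag{4}$$

Define also

$$p_k=\frac{z_k-z_{k+1}}\gamma,\qquad n_k=p_k-g_k,\qquad U_k(w)=2\gamma-\langle n_k,w-z_k\rangle,$$

$$\bar E=\operatorname{Av}E_k,\qquad \Lambda=\bar E+\gamma+1/T.$$

Since $\|g_k^i\|\le\sqrt2B_i$, we have $\|g_k\|,\|p_k\|\le\sqrt2$.

The first lemma compares the iterates with a fixed point and with their own time shifts.

**Lemma 1.** *The following statements hold.*

*(i) $U_k\ge0$ on $\mathcal Z$.*

*(ii) $\operatorname{Gap}(\hat z)\le\bar E+3\gamma+1/(2T)$.*

*(iii) Put $R(k,l)=H_k(z_l)+U_k(z_l)$. For every $j\ge1$,*

$$\operatorname{Av}\big[R(k,k+j)+R(k+j,k)\big]\le2\bar E+8\gamma+\frac1{2T}.$$

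*In particular, $\operatorname{Av}H_k(z_{k+j})$ and $\operatorname{Av}U_k(z_{k+j})$ are at most $8\Lambda$ for every integer $j$.*

**Proof.** (i) Write $z_k^{i+1}=z_k^i-\gamma(g_k^i+n_k^i)$, so that $n_k=\sum_in_k^i$. The projection property gives $\|n_k^i\|\le\|g_k^i\|$ and $\langle n_k^i,w-z_k^{i+1}\rangle\le0$ for $w\in\mathcal Z$. As $\|z_k^{i+1}-z_k\|\le\sqrt2\gamma$, we get $\langle n_k,w-z_k\rangle\le2\gamma$.

(ii) By (4),

$$H_k(w)+U_k(w)=\Phi(w,z_k)+E_k+2\gamma+\langle p_k,z_k-w\rangle.\tag{5}$$

The left side is nonnegative on $\mathcal Z$. Hence

$$\Phi(z_k,w)\le E_k+3\gamma+\frac{\|z_k-w\|^2-\|z_{k+1}-w\|^2}{2\gamma}.$$

Average over $k$, use convexity in the first argument, and maximize over $w\in\mathcal Z$.

(iii) Add (5) for the pairs $(k,z_{k+j})$ and $(k+j,z_k)$. The $\Phi$-terms cancel, leaving

$$R(k,k+j)+R(k+j,k)=E_k+E_{k+j}+4\gamma+\langle\Delta_jp_k,\Delta_jz_k\rangle.$$

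Since $\Delta_jz_{k+1}=\Delta_jz_k-\gamma\Delta_jp_k$, the inner product is at most

$$\frac{\|\Delta_jz_k\|^2-\|\Delta_jz_{k+1}\|^2}{2\gamma}+4\gamma.$$

Summing proves the inequality. The last assertion is immediate for $j=0$, and follows from nonnegativity otherwise. □

**Remark 2.** For $k\ge\tau$, (3) gives $E_k\le4(\sqrt2\gamma\tau)^{1+\nu}$. Together with Lemma 1(ii), this is the usual argument, and it yields the exponent $2/3$ when $\nu=1$. The improvement comes from Lemma 1(iii).

We measure the deviation of the trajectory from a chord by

$$W_k(J)=\max_{0\le l\le J}\Big\|z_{k+l}-\big(1-\tfrac lJ\big)z_k-\tfrac lJz_{k+J}\Big\|.$$

**Lemma 2.** *If $\tau\ge1$ and $4\gamma\tau\le1$, then*

$$\Lambda\le C(\gamma+1/T)+C\big(\operatorname{Av}W_k(4\tau)^2\big)^{(1+\nu)/2}.$$

**Proof.** Let $\tau\le k\le N-3\tau$ and $0\le\ell\le\tau$. Put

$$\vartheta=\frac{\ell}{\ell+3\tau}\le\frac14,\qquad e=(z_k-z_{k-\ell})-\frac{\ell}{3\tau}(z_{k+3\tau}-z_k).$$

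Then

$$z_k=\vartheta z_{k+3\tau}+(1-\vartheta)(z_{k-\ell}+e).$$

We have $\|e\|\le2\sqrt2\gamma\tau\le1$. The expression defining $e$ vanishes on affine sequences, so also $\|e\|\le3W_{k-\tau}(4\tau)$.

Apply convexity to each bracket of $H_k$, with $\ell$ equal to the delay in that bracket. By (3),

$$E_k\le\tfrac14H_k(z_{k+3\tau})+36\,W_{k-\tau}(4\tau)^{1+\nu}.$$

The remaining indices contribute at most $16\tau/(N+1)\le4/T$ to $\bar E$. Lemma 1(iii) now gives

$$\bar E\le\tfrac12\bar E+2\gamma+5/T+36\big(\operatorname{Av}W_k(4\tau)^2\big)^{(1+\nu)/2},$$

which implies the claim. □

To estimate $W_k$, we study

$$S(j)=\operatorname{Av}\|\Delta_jg_k\|^2\le8,\qquad Q(j)=\operatorname{Av}\|\Delta_j^2g_k\|^2\le32.$$

The next lemma shows that the projections bend the trajectory very little on average.

**Lemma 3.** *For every $j\ge1$, with $t=\gamma j$,*

*(i) $\operatorname{Av}W_k(j)^2\le C\big(t^2\max_{1\le l\le j}S(l)+t\Lambda\big)$;*

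*(ii) $\operatorname{Av}\|\Delta_j^3z_k\|^2\le C\big(t^2Q(j)+t\Lambda\big)$.*

**Proof.** (i) Put $w_l=(1-l/j)z_k+(l/j)z_{k+j}\in\mathcal Z$ and $y_l=z_{k+l}-w_l$. Let $\bar p,\bar g,\bar n$ be the means over the indices $k,\dots,k+j-1$. Then $y_0=0$ and $y_{l+1}=y_l-\gamma(p_{k+l}-\bar p)$. Therefore

$$\|y_{l+1}\|^2-\|y_l\|^2\le2\gamma\|g_{k+l}-\bar g\|\,\|y_l\|-2\gamma\langle n_{k+l},y_l\rangle+2\gamma\langle\bar n,y_l\rangle+8\gamma^2.$$

Lemma 1(i) gives $-\langle n_{k+l},y_l\rangle\le2\gamma$. Since $U_h$ is affine and nonnegative on $\mathcal Z$,

$$\langle n_h,y_l\rangle=U_h(w_l)-U_h(z_{k+l})\le U_h(z_k)+U_h(z_{k+j}).$$

Summing over $l$, we obtain

$$W_k(j)^2\le2\gamma W_k(j)\sum_{l=0}^{j-1}\|g_{k+l}-\bar g\|+12\gamma t+2\gamma\sum_{h=k}^{k+j-1}\big[U_h(z_k)+U_h(z_{k+j})\big].$$

The first term on the right is at most

$$\tfrac12W_k(j)^2+2\gamma^2\sum_{l,l'=0}^{j-1}\|g_{k+l}-g_{k+l'}\|^2.$$

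Averaging and using Lemma 1(iii) proves (i).

(ii) We have

$$\Delta_j^3z_k=-\gamma\sum_{l=0}^{j-1}\big(\Delta_j^2g_{k+l}+\Delta_j^2n_{k+l}\big).$$

The coefficients of $\Delta_j^3$ sum to zero, so $|\langle n_h,\Delta_j^3z_k\rangle|\le3\sum_{b=0}^3U_h(z_{k+bj})$. Taking the inner product with $\Delta_j^3z_k$ yields

$$\|\Delta_j^3z_k\|^2\le\gamma\|\Delta_j^3z_k\|\sum_{l=0}^{j-1}\|\Delta_j^2g_{k+l}\|+6\gamma\sum_{h=k}^{k+3j-1}\sum_{b=0}^3U_h(z_{k+bj}).$$

Absorb the first term as in (i), and average. □

The following estimate runs in the opposite direction. It says that, when $\Lambda$ is small, the gradients respect convex combinations of the iterates almost as an affine map would.

**Lemma 4.** *If $\nu>0$, then for every $j\ge1$,*

$$\operatorname{Av}\|\Delta_j^3g_k\|^2\le C\big(\operatorname{Av}\|\Delta_j^3z_k\|^2\big)^\nu+C\Lambda^{2\nu/(1+\nu)}.$$

**Proof.** Fix $k$, let $L=\{k,k+j,k+2j,k+3j\}$, and put

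$$\rho_k=\sum_{l\in L}\big[H_k(z_l)+H_l(z_k)\big].$$

By Lemma 1, $\operatorname{Av}\rho_k\le C\Lambda$. For $z=(u,v)\in\mathcal Z$, let

$$\Gamma(z)=\big(\nabla_uF(u_k,v),-\nabla_vF(u,v_k)\big).$$

By Assumption 1, $\Gamma$ is bounded and $\nu$-Hölder, with absolute constants, and for $\|x\|\le1$,

$$\Phi(z_k+x,z)-\Phi(z_k,z)\le\langle\Gamma(z),x\rangle+4\|x\|^{1+\nu}.\tag{6}$$

Let $\pi$ be a probability vector on $L$, and put $z_\pi=\sum_l\pi_lz_l$ and $g_\pi=\sum_l\pi_lg_l$. From (4) and $H_l(z_k+x)\ge0$,

$$\langle g_l,x\rangle\le\Phi(z_k+x,z_l)+\Phi(z_l,z_k)+H_l(z_k).\tag{7}$$

Concavity gives $\sum_l\pi_l\Phi(z_k+x,z_l)\le\Phi(z_k+x,z_\pi)$. Since $\Phi(\cdot,z_k)-H_k$ is affine and $H_k\ge0$,

$$\sum_l\pi_l\Phi(z_l,z_k)\le\Phi(z_\pi,z_k)+\sum_l\pi_lH_k(z_l).$$

Average (7) with the weights $\pi_l$, and use antisymmetry and (6). We find that

$$\langle g_\pi-\Gamma(z_\pi),x\rangle\le4\|x\|^{1+\nu}+\rho_k\qquad(\|x\|\le1).$$

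It follows that $\|g_\pi-\Gamma(z_\pi)\|\le C\rho_k^{\nu/(1+\nu)}$. Indeed, take $\|x\|=\rho_k^{1/(1+\nu)}$ if $0<\rho_k\le1$, let $x\to0$ if $\rho_k=0$, and use boundedness if $\rho_k>1$.

The operator $\frac14\Delta_j^3$ is the difference of the averages with weights $(0,\frac34,0,\frac14)$ and $(\frac14,0,\frac34,0)$. The Hölder continuity of $\Gamma$ therefore gives

$$\|\Delta_j^3g_k\|\le C\|\Delta_j^3z_k\|^\nu+C\rho_k^{\nu/(1+\nu)}.$$

Square, average, and apply Jensen's inequality. □

**Lemma 5.** *Suppose that $\nu>0$, $\Lambda\le5$, $j\ge1$ and $t=\gamma j\le1$. With $b(t)=(t\Lambda)^\nu+\Lambda^{2\nu/(1+\nu)}$,*

$$S(j)\le C\big(\varphi_\nu(t)/t\big)^2+Cb(t).$$

**Proof.** Note that $b(2t)\le2b(t)$ and $j/(N+1)=t/T\le t\Lambda\le5b(t)$.

We first bound $Q$. The identity $\Delta_{2j}=2\Delta_j+\Delta_j^2$ implies

$$\Delta_j^2=\tfrac14\Delta_{2j}^2-\Delta_j^3-\tfrac14\Delta_j^4.$$

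Apply this to $g_k$ for $k\le N-4j$, and use $\Delta_j^4g_k=\Delta_j^3g_{k+j}-\Delta_j^3g_k$. At most $2j$ terms of $Q(j)$ remain, and they are bounded. By Lemmas 4 and 3(ii),

$$Q(j)\le\tfrac18Q(2j)+C\operatorname{Av}\|\Delta_j^3g_k\|^2+Cb(t)\le\tfrac18Q(2j)+C\big(t^2Q(j)\big)^\nu+Cb(t).$$

Let $\alpha=\min\{2\nu/(1-\nu),5/2\}$, with $\alpha=5/2$ for $\nu=1$. The middle term is at most $\frac14Q(j)+C't^\alpha$, where $C'$ depends only on $\nu$. For $\nu<1$, this is Young's inequality. For $\nu=1$, either $Ct^2\le1/4$, or $t$ is bounded below and we use $Q\le32$. Thus

$$Q(j)\le\tfrac16Q(2j)+C\big(t^\alpha+b(t)\big).$$

Let $I$ be the least integer with $2^It>1$. Iterating $I$ times and using $2^\alpha<6$, we get

$$Q(j)\le32\cdot6^{-I}+C\sum_{i=0}^{I-1}6^{-i}\big(2^{i\alpha}t^\alpha+2^ib(t)\big)\le C\big(t^\alpha+b(t)\big).$$

Next, the parallelogram law gives

$$2\|\Delta_jg_k\|^2+2\|\Delta_jg_{k+j}\|^2=\|\Delta_{2j}g_k\|^2+\|\Delta_j^2g_k\|^2.$$

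Hence $4S(j)\le S(2j)+Q(j)+32j/(N+1)$. Iterating again,

$$S(j)\le8t^2+Ct^\alpha\sum_{i=0}^{I-1}2^{i(\alpha-2)}+Cb(t).$$

The middle term is $O(t^\alpha)$ if $\alpha<2$, is $O(t^2(1+\log(1/t)))$ if $\alpha=2$, and is $O(t^2)$ if $\alpha>2$. These are the three cases in the definition of $\varphi_\nu$. □

### 3.2. Upper Bound for Constant Step Size

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run the IDSM with any constant step size $\gamma>0$. Then, for every $N\ge0$,*

$$\operatorname{Gap}(\hat z)\le C_\nu\,MD\;\mathcal B(\gamma M/D),$$

*where $\mathcal B$ is given by (2) and $C_\nu$ depends only on $\nu$.*

**Proof.** By Remark 1, assume $M=D=1$. The gap is at most $2$, so we may assume that $\gamma+1/T\le1$ and $r:=4\gamma\tau\le1$. Then $\Lambda\le5$. By Lemma 1(ii), it suffices to prove

$$\Lambda\le C\big(\gamma+1/T+\Psi_\nu(r)\big).\tag{8}$$

If $\tau=0$, then $\bar E=0$. If $\nu=0$, then Remark 2 gives $\bar E\le\sqrt2r+1/T$. So let $\tau\ge1$ and $\nu>0$.

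Put $\lambda=\Lambda^{1/(1+\nu)}$ and $\kappa=r\lambda^{\nu-1}$. Lemmas 3(i) and 5 give

$$\operatorname{Av}W_k(4\tau)^2\le C\big(\varphi_\nu(r)^2+r^2b(r)+r\Lambda\big)=C\big(\varphi_\nu(r)^2+(\kappa^{2+\nu}+\kappa^2+\kappa)\lambda^2\big).\tag{9}$$

Let $K\ge9$ be a constant to be chosen. If $\lambda\le K\varphi_\nu(r)$, then (8) holds. Otherwise, we claim that $\kappa\le3K^{-1/2}$.

- For $\nu<1/2$, we have $r\le(\lambda/K)^{1-\nu}$, so $\kappa\le K^{-(1-\nu)}$.
- For $\nu\ge1/2$, we have $r\le(\lambda/K)^{1/2}$, so $\kappa\le K^{-1/2}\lambda^{\nu-1/2}$, and $\lambda\le5$.

Thus the right side of (9) is at most $CK^{-1/2}\lambda^2$, with $C$ independent of $K$. Lemma 2 yields

$$\Lambda\le C(\gamma+1/T)+CK^{-(1+\nu)/4}\Lambda.$$

For sufficiently large $K=K(\nu)$, the last term is at most $\Lambda/2$, and (8) follows. □

## 4. Worst-Case Examples

We now show that each term in (2) is necessary, even with varying step sizes. Fix $\gamma_0\ge\dots\ge\gamma_N>0$ and put $\bar\gamma=T/(N+1)$. The *weight* of a set of indices is the sum of their step sizes. The indices with $\gamma_k<\bar\gamma/2$ have weight at most $T/2$.

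In every example, $F_1=F$, the other components vanish, the delays are cyclic, and $z_{-\tau}=\dots=z_0$. Each $F$ is continuously differentiable and lies in $\mathcal P_\nu(M_0,4)$ for an absolute constant $M_0$. The origin is a saddle point with $F^*=0$, and $e_1$ refers to this point. In this section, $c$ and $C$ are positive absolute constants.

We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. For a convex $q\ge0$ with $q(0)=0$, and for $\delta>0$, define

$$L_{q,\delta}(s,y)=\delta s+\tfrac12s^2-\tfrac12\big(s+q(y)\big)_+^2.$$

This function is concave in $y$. It is convex in $s$, since its $s$-derivative is $\delta+\min\{s,-q(y)\}$. For $s\ge0$,

$$L_{q,\delta}=\delta s-sq-\tfrac12q^2,\qquad \partial_sL_{q,\delta}=\delta-q,\qquad \nabla_yL_{q,\delta}=-(s+q)\nabla q.\tag{10}$$

### 4.1. The Case of a Short Horizon

**Lemma 6.** *There is an example with $e_1(\hat z)=e_2(\hat z)\ge\frac14\min\{1,1/T\}$.*

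**Proof.** Take $\mathcal X=[0,1]$, $\mathcal Y=\{0\}$, $u_0=1$ and $F=\delta u$, where $\delta=\frac12\min\{1,1/T\}$. Every iterate satisfies $u_k\ge1/2$. □

### 4.2. The Case of Long Steps

**Lemma 7.** *Let $0<\varepsilon\le1/3$, and suppose that the indices with $\gamma_k\ge3\varepsilon$ have weight at least $T/4$. Then there is an example with $e_1(\hat z)\ge\varepsilon/8$. If the step size is constant, then also $e_2(\hat z)\ge\varepsilon/2$.*

**Proof.** Let $u=(x,s)$ and $v=y$, with $x,y$ in the unit disc of $\mathbb C$ and $s\in[0,1]$. Put $q(y)=\varepsilon|y|^2/2$, $\delta=\varepsilon/2$, $\varepsilon'=\varepsilon(1+\varepsilon/2)$ and

$$F=\langle x,y\rangle+\tfrac{\varepsilon'}2|x|^2+L_{q,\delta}(s,y).$$

Its gradient is bounded and Lipschitz on $\mathcal X_4\times\mathcal Y_4$, with absolute constants. Start from $x_0=1$, $y_0=-\mathrm i$, $s_0=1$.

We claim that each step with $\gamma_k\ge3\varepsilon$ preserves the relations $|x_k|=1$, $y_k=-\mathrm ix_k$ and $s_k=1$. These steps form an initial segment, so we may argue by induction. The $s$-derivative is zero by (10). If $\bar x$ is the stale value, then before projection the new $x$ is

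$$(1+\mathrm i\gamma_k)x_k-\gamma_k\varepsilon'\bar x,$$

and the new $y$ is $-\mathrm i$ times this number. Its modulus is at least $\sqrt{1+\gamma_k^2}-\gamma_k\varepsilon'\ge1$, because $\gamma_k\ge3\varepsilon\ge2\varepsilon'/(1-\varepsilon'^2)$. This proves the claim.

Hence $\hat s\ge1/4$ and $e_1(\hat z)\ge\delta\hat s\ge\varepsilon/8$. For a constant step size, $\hat s=1$ and $\hat y=-\mathrm i\hat x$. With $\hat q=q(\hat y)\le\varepsilon/2$, we get

$$F(\hat z)=(1+\varepsilon/2)\hat q+\delta-\hat q-\hat q^2/2\ge\delta.$$

This proves the second assertion. □

### 4.3. The Case of Long Delays

In the main example, the maximizing player moves on a sphere but evaluates its gradient only at every $(\tau+1)$-st position. We add a penalty that vanishes on the convex hull of those positions. The maximizing player never detects this penalty. The minimizing player sees the current position, detects the penalty, and is held away from the solution by it.

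**Lemma 8.** *Let $\tau\ge1$ and $r=\min\{1,\bar\gamma\tau/2\}$. Suppose that $T\ge60$ and that the indices with $\gamma_k\ge r/8$ have weight less than $T/4$. Then there is an example with $e_1(\hat z),e_2(\hat z)\ge c\,\Psi_\nu(r)$.*

**Proof.** *Step 1: indices far from all evaluations.* Call $l\in[0,N]$ a *sample* if $\tau+1$ divides $l$, and put $t_k=\sum_{l<k}\gamma_l$. The set

$$I=\{k:\bar\gamma/2\le\gamma_k<r/8\}$$

is an interval $[k_1,k_2]$ of weight $T_I\ge T/4\ge15$. Mark the times $t_{k_1}$, $t_{k_2+1}$, and $t_l$ for each sample $l\in I$. Consecutive samples in $I$ are at least $r$ apart in time, so there are at most $T_I/r+3$ marks.

Call $k\in I$ *exposed* if $t_k$ is at distance at least $r/4$ from every mark. The indices of $I$ whose times lie within $r/4$ of a given time have weight at most $r/2+r/8$. Hence the exposed indices have weight at least

$$T_I-\tfrac58(T_I+3r)\ge T_I/4\ge T/16.\tag{11}$$

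Call $k$ and $l$ *separated* if $I\cap[\min\{k,l\},\max\{k,l\})$ has weight at least $r/4$. An exposed index is separated from every sample. It is also separated from a set of indices of weight at least $T_I-5r/8\ge T/8$.

*Step 2: a rotating trajectory.* Define a set of frequencies by

$$\mathcal W=\begin{cases}\{1/r\},&\nu<1/2,\\ \{2^n:n\ge0,\ 2^n\le1/r\},&\nu=1/2,\\ \{1\},&\nu>1/2.\end{cases}$$

Let $\rho_\omega=\omega^{-1/(1-\nu)}$, with $\rho_1=1$. For $\omega\in\mathcal W$ we have $\omega r\le1$. Direct summation gives, for $t>0$,

$$\sum_\omega\rho_\omega^2\le\frac{16}{15},\qquad \sum_\omega\omega^2\min\{t,\rho_\omega\}^2\le Ct^{2\nu},\qquad \sum_\omega\big(\rho_\omega\omega^2r^2\big)^2\ge\tfrac12\varphi_\nu(r)^2.\tag{12}$$

When $\nu=1/2$, the second sum is at most $\sum_{n\ge0}\min\{2^nt,2^{-n}\}^2\le Ct$, and every term of the third equals $r^4$.

For an integer $d$ to be chosen, let $x$ and $y$ each have one block in $\mathbb C^d$ for every $\omega\in\mathcal W$. Constrain each complex coordinate of block $\omega$ to the disc of radius $b_\omega=\rho_\omega/\sqrt d$. With $\omega_j=\omega(1+j/d)$ for $j=1,\dots,d$, define

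$$x_k^{\omega,j}=b_\omega\exp\Big(\mathrm i\sum_{l<k}\arctan(\omega_j\gamma_l)\Big),\qquad y_k=-\mathrm ix_k.\tag{13}$$

This is the trajectory of projected descent–ascent for $\sum_{\omega,j}\omega_j\langle x^{\omega,j},y^{\omega,j}\rangle$. Indeed, a step multiplies both coordinates by $1+\mathrm i\omega_j\gamma_k$, and the projection restores their modulus.

Let $l<k$ be separated. On $[1,2]$, consider

$$f(a)=\sum_{l\le n<k}\arctan(a\omega\gamma_n).$$

Its derivative lies in $[\xi,4\xi]$, where $\xi=f'(2)$. The indices in $I$ satisfy $\omega\gamma_n\le1/8$, so $\xi\ge\omega r/5$. The range of $f$ contains an interval of length $\xi$. A change of variables gives

$$\int_1^2\big(1-\cos f(a)\big)\,da\ge\frac{\xi-2|\sin(\xi/2)|}{4\xi}\ge c\min\{1,\xi^2\}.$$

The number $1-\langle y_k^\omega,y_l^\omega\rangle/\rho_\omega^2$ is a Riemann sum for this integral. There are finitely many triples $(k,l,\omega)$. So we can fix $d$ such that, for an absolute $c_1\in(0,1]$ and all separated pairs,

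$$\langle y_k^\omega,y_l^\omega\rangle\le\rho_\omega^2(1-c_1\omega^2r^2)\qquad(\omega\in\mathcal W).\tag{14}$$

*Step 3: the hidden penalty.* Let $\hat y$ be the weighted average of the points $y_k$ in (13), and put

$$\mathcal K=\operatorname{conv}\big(\{0,\hat y\}\cup\{y_l:l\text{ is a sample}\}\big).$$

Let $k$ be exposed. By Step 1 and (14), every generator $y$ of $\mathcal K$, and hence every $y\in\mathcal K$, satisfies

$$\langle y_k^\omega,y^\omega\rangle\le\rho_\omega^2(1-c_1\omega^2r^2/8).$$

Since $\|y_k^\omega\|=\rho_\omega$, this gives $\|y_k^\omega-y^\omega\|\ge c_1\rho_\omega\omega^2r^2/8$. By (12),

$$\operatorname{dist}(y_k,\mathcal K)\ge h:=c_1\varphi_\nu(r)/16.$$

Define

$$q(y)=h^{\nu-1}\int_0^{\operatorname{dist}(y,\mathcal K)}\min\{t,h\}\,dt.$$

This function is convex and continuously differentiable. Its gradient is $h^{\nu-1}$ times the projection of $y-P_{\mathcal K}y$ onto the ball of radius $h$. Thus $\|\nabla q\|\le h^\nu\le1$ and

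$$\|\nabla q(y)-\nabla q(y')\|\le\min\{2h^\nu,h^{\nu-1}\|y-y'\|\}\le2\|y-y'\|^\nu.$$

Both $q$ and $\nabla q$ vanish on $\mathcal K$. At exposed indices, $q(y_k)\ge q_0:=h^{1+\nu}/2$.

*Step 4: the objective.* The bilinear term has to be truncated outside the feasible set. Let $\sigma$ be the odd function with $\sigma'(a)=\min\{1,(2-|a|)_+\}$, so that $|\sigma|\le3/2$. Put

$$\chi(a,a')=\sigma(a)\sigma(a')+\tfrac32|a-\sigma(a)|-\tfrac32|a'-\sigma(a')|.$$

The gradient of $\chi$ is bounded and Lipschitz, and $\chi(a,a')=aa'$ on $[-1,1]^2$. Almost everywhere,

$$\partial_a^2\chi=\sigma''(a)\sigma(a')+\tfrac32|\sigma''(a)|\ge0,$$

and similarly $\partial_{a'}^2\chi\le0$. So $\chi$ is convex–concave.

Let $A(x,y)$ be the sum of $\omega_jb_\omega^2\,\chi(a/b_\omega,a'/b_\omega)$ over all $\omega$ and $j$, where $(a,a')$ runs over the pair of real parts and the pair of imaginary parts of $(x^{\omega,j},y^{\omega,j})$. On the feasible set, $A$ has the same value and gradient as the bilinear function of Step 2. At two points a distance $t$ apart, the gradients of its block $\omega$ differ by at most $C\omega\min\{t,\rho_\omega\}$. By (12), $\nabla A$ is $\nu$-Hölder with an absolute constant, and $\nabla A(0)=0$.

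Take $u=(x,s)$ with $s\in[0,1]$, take $v=y$, and set

$$F=A(x,y)+L_{q,\delta}(s,y),\qquad \delta=q_0/32.$$

The feasible set has diameter less than $4$. On $\mathcal X_4\times\mathcal Y_4$, the function $(s+q)_+$ is bounded and Lipschitz, with absolute constants. The bounds on $\nabla A$ and $\nabla q$ therefore place the problem in $\mathcal P_\nu(M_0,4)$. On the feasible set,

$$F(x,s,0)=\delta s\ge0\ge-\tfrac12q(y)^2=F(0,0,y),$$

so the origin is a saddle point with value zero.

*Step 5: the iterates.* Start from $x_0,y_0$ in (13) and $s_0=1$. With cyclic delays, every stale index is a sample, and $\nabla q$ vanishes at the corresponding points. By induction, the IDSM follows (13) exactly. By (10),

$$s_{k+1}=P_{[0,1]}\big(s_k+\gamma_k(q(y_k)-\delta)\big).$$

Thus $s_{k+1}-s_k\ge-\gamma_k\delta$ for every $k$. If $k$ is exposed and $s_k<1/2$, then $s_{k+1}-s_k\ge\gamma_k(q_0-\delta)$, because $\gamma_kq_0\le1/2$. Let $T'$ be the weight of these indices. Summation gives

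$$0\ge s_{N+1}-s_0\ge q_0T'-\delta T,$$

so $T'\le T/32$. By (11), the indices with $s_k\ge1/2$ have weight at least $T/32$. Hence $\hat s\ge1/64$.

Finally, $\hat y=-\mathrm i\hat x$ gives $A(\hat x,\hat y)=0$, and $\hat y\in\mathcal K$ gives $q(\hat y)=0$. Therefore

$$e_1(\hat z)=e_2(\hat z)=\delta\hat s\ge c\,\Psi_\nu(r),$$

as required. □

### 4.4. The Optimal Rate

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$, $M,D>0$, $m\ge1$, $N,\tau\ge0$, and let $\gamma_0\ge\dots\ge\gamma_N>0$ have mean $\bar\gamma$. Then there are a problem in $\mathcal P_\nu(M,D)$ with $m$ continuously differentiable components, a saddle point and a starting point such that the IDSM with cyclic delays satisfies*

$$e_1(\hat z)\ge c\,MD\;\mathcal B(\bar\gamma M/D).$$

*If the step size is constant, the same bound holds for $e_2(\hat z)$. The problem and its dimension may depend on the given data.*

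**Proof.** By Remark 1 and the observation after (2), it suffices to find an example in $\mathcal P_\nu(M_0,4)$ with error at least $c\,\mathcal B(\bar\gamma)$. It is enough to treat each of the three terms separately.

Lemma 6 gives an error of at least $c\min\{1,1/T\}$. Lemma 7 with $\varepsilon=\min\{1/3,\bar\gamma/6\}$ gives $c\min\{1,\bar\gamma\}$.

For the third term, let $\tau\ge1$ and $r=\min\{1,\bar\gamma\tau/2\}$, so that $\Psi_\nu(r)\ge\Psi_\nu(\bar\gamma\tau)/16$. There are three cases.

- If $T<60$, Lemma 6 gives an error bounded below by an absolute constant.
- If the indices with $\gamma_k\ge r/8$ have weight at least $T/4$, Lemma 7 with $\varepsilon=r/24$ gives $cr\ge c\,\Psi_\nu(r)$.
- Otherwise, Lemma 8 applies.

For a constant step size, each of these lemmas bounds both $e_1$ and $e_2$. □

Let $\mathcal E_\nu(N,\tau)$ be the infimum, over non-increasing positive step sizes, of the supremum of $\operatorname{Gap}(\hat z)$ over $\mathcal P_\nu(M,D)$, over starting points, and over delays bounded by $\tau$.

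**Corollary 1.** *Let $0\le\tau\le N$ and $x=\tau/(N+1)$. For every $m\ge1$, up to factors depending only on $\nu$,*

$$\frac{\mathcal E_\nu(N,\tau)}{MD}\asymp\frac1{\sqrt{N+1}}+\begin{cases}x^{(1+\nu)/2},&\nu<1/2,\\ x^{3/4}\big(1+\log(1/x)\big)^{3/16},&\nu=1/2,\\ x^{(2+2\nu)/(3+2\nu)},&\nu>1/2,\end{cases}$$

*where the last term is zero for $\tau=0$. A constant step size attains this order.*

**Proof.** The case $\tau=0$ follows directly from Theorems 1 and 2. For $\tau\ge1$, let $r_*\in(0,1)$ solve $r_*\Psi_\nu(r_*)=x$. For every $\eta>0$,

$$\frac1{\eta(N+1)}+\eta\ge\frac2{\sqrt{N+1}},\qquad \max\Big\{\frac{x}{\eta\tau},\Psi_\nu(\eta\tau)\Big\}\ge\Psi_\nu(r_*).$$

Theorem 2 therefore gives a lower bound of order $(N+1)^{-1/2}+\Psi_\nu(r_*)$. Theorem 1 matches it for

$$\gamma=\frac DM\min\Big\{\frac1{\sqrt{N+1}},\frac{r_*}\tau\Big\}.$$

Solving for $r_*$ and using $\Psi_\nu(r_*)=x/r_*$ gives the three expressions. □

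**Remark 3.** One can instead wait $\tau+1$ cycles for each fresh gradient and run the mirror-prox method [14]. This has error of order $((\tau+1)/N)^{(1+\nu)/2}$. By Corollary 1, the delay term of the IDSM has this order exactly when $\nu<1/2$.

## 5. Conclusions

We have determined how far the constant-step bounds of [1] can be improved on the classes $\mathcal P_\nu(M,D)$. In normalized units, and below the trivial bound, the dimension-free worst-case error has order

$$\frac1{\eta(N+1)}+\eta+\Psi_\nu(\eta\tau).$$

The last term is $\eta\tau$ for nonsmooth problems and $(\eta\tau)^4$ for problems with Lipschitz gradients. Diminishing step sizes do not improve the optimal order of the duality gap.

This gives a worst-case answer to the question of choosing the delay bound. Cyclic delays never improve the order of convergence, and they are harmless up to the thresholds listed in Section 1.

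Our lower bounds concern the averaged output of the IDSM, and they use the gaps between evaluation points that cyclic delays create. We have not determined whether constant or randomized delays give a better exponent on smooth problems.
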